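# Sensitivity Analysis of Continuous-Time Nonlinear Plants: Under Controllability, the Optimal Bode Integral Equals the Minimal Data Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bode-like integrals, defined by power spectral densities, are minimized for single-input nonlinear plants under stationary Gaussian noise with a positive rational spectrum. The infimum is over stationary loops with causal, possibly randomized controllers and unrestricted sensing, subject to counterparts of the classical conditions of relative degree two and of double integral action. Suppose a $C^2$ plant is controllable in an open set $Q$ and has a controllable linearization along one trajectory. Over loops that keep the state in $Q$ with a nondegenerate distribution, the infimum of the sensitivity integral equals the minimal data rate for keeping the noiseless plant in $Q$. No hyperbolicity is assumed. The weighted complementary sensitivity integral behaves differently. For plants in normal form with unconstrained input, under a second-order stabilizability condition, its infimum counts only the unstable zeros of an exactly linear factor of the zero dynamics. For generic plants of this form the infimum is zero.

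## 1 Introduction

Two conservation laws constrain linear feedback design. The integral of the logarithmic sensitivity is at least the sum of the unstable poles [1, 2]. The integral of the logarithmic complementary sensitivity, weighted by $1/\omega^2$, is at least the sum of the reciprocals of the unstable zeros [3, 4]. The first sum is also the smallest data rate that permits stabilization, a connection developed in [5]. Replacing transfer functions by ratios of power spectral densities (PSDs) carried the first law over to nonlinear controllers, in discrete time [6] and in continuous time [7]. Wan, Li and Hovakimyan [8] treated the second law in the same framework through the frequency inversion $s\mapsto1/s$. In these results the plant is linear.

For nonlinear plants, the known limitations mostly concern other quantities. Entropy and information rates are studied in [9, 10, 11, 12], and more recently in [13], where the total information rate is computed from a nonlinear filtering error. The second law is replaced by a cheap control cost in [14]. To our knowledge two questions have remained open: i) what is the smallest value of the sensitivity Bode-like integral for a nonlinear plant, and ii) does the limitation due to unstable zeros persist when the plant is nonlinear? An information rate does not answer the first question. A nonlinear loop has non-Gaussian signals, and their PSDs can be much larger than the information they carry would suggest.

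In this paper both questions are answered for stationary loops with Gaussian noise and unrestricted sensing, as specified in Definitions 1 and 1′. Under a controllability condition on an open set $Q$, we prove
$$\inf\ \frac1{2\pi}\int_{-\infty}^{\infty}\log T_{uw}(\omega)\,d\omega=h(Q),$$
where $h(Q)$ is the minimal data rate for keeping the state in $Q$, a form of the topological feedback entropy [15] or invariance entropy [16]. The plant may be chaotic and need not be hyperbolic. For plants in normal form with unconstrained input, we determine the infimum of the weighted integral under a second-order stabilizability condition. Generically it is zero, whatever the zeros of the linearization are. Thus the first law survives a small nonlinearity in the plant, while the second can be removed by one.

Section 2 formulates the problem and collects the tools. Section 3 gives representations that hold for each loop. Section 4 computes the two infima, and Section 5 concludes. Two lemmas are proved in the Appendix.

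*Notations.* We write $u_0^T$ for the path of $u$ on $[0,T]$, $I$ for mutual information, $\mathrm{KL}$ for relative entropy, and $\mathrm{vol}$ for Lebesgue measure. Logarithms are natural, and frequency integrals are over $\mathbb R$. The PSD $\phi_u$ is the density of the absolutely continuous part of the spectral measure, normalized so that unit white noise has PSD $1$. For a closed ball $K$, $\frac12K$ is the concentric open ball of half the radius. Positive constants $c,C$ may change from line to line.

## 2 Preliminaries and Problem Formulation

The control noise $w$ and the measurement noise $d$ are applied in separate experiments. In each, the noise is $\Phi(\partial_t)\dot B$, where $B$ is a Brownian motion. The filter $\Phi$ is real and rational, has relative degree $r\ge1$, and has no poles or zeros in the closed right half-plane. After rescaling, $s^r\Phi(s)\to1$ as $s\to\infty$.

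A *loop* is a solution of the plant equations that is strictly stationary jointly with the increments of $B$, and adapted to a filtration $(\mathcal F_t)$ for which $B$ is a Brownian motion. This covers the stationary regimes of causal controllers, with any sensors, channels or randomization. Following [8], set $T_{uw}=\sqrt{\phi_u/\phi_w}$, $T_{yd}=\sqrt{\phi_y/\phi_d}$, and
$$\mathcal B=\frac1{2\pi}\int\log T_{uw}(\omega)\,d\omega,\qquad \mathcal M=\frac1{2\pi}\int\log T_{yd}(\omega)\,\frac{d\omega}{\omega^2}.$$

Let $\xi$ be a signal of a loop with finite variance. Projection onto the increments of $B$ gives
$$\xi(t)=\int_{-\infty}^tk_\xi(t-t')\,dB(t')+\xi^\perp(t),$$
with $\xi^\perp$ uncorrelated with $B$. The Laplace transform $H_\xi$ of $k_\xi$ lies in the Hardy space $H^2$, and $\phi_\xi(\omega)\ge|H_\xi(j\omega)|^2$. Put
$$\hat T_{uw}(s)=H_u(s)/\Phi(s),\qquad \hat T_{yd}(s)=H_y(s)/\Phi(s).$$
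In a linear loop these are the usual sensitivity and complementary sensitivity functions.

For control noise, the plant is
$$\dot x=f(x,u),\qquad u=w-v,\qquad x\in\mathbb R^n,\quad u\in\mathbb R,\tag{1}$$
where $f\in C^2$ and $v$ is the controller output. Fix an open set $Q\subset\mathbb R^n$ and an open interval $U\ni0$. The choices $Q=\mathbb R^n$ and $U=\mathbb R$ are allowed.

**Definition 1 (Admissible Loop, Control Noise).** A loop for (1) is admissible if:

- (S1) almost surely, $x(t)\in Q$ and $u(t)\in U$ for all $t$;
- (S2) $v^{(r-1)}$ is locally absolutely continuous, $v,\dots,v^{(r)}$ have finite variance, and $\hat T_{uw}(s)=1+o(1/s)$ as $s\to+\infty$;
- (S3) $\log^+T_{uw}$ is integrable;
- (S4) $x(0)$ has a conditional density given $\mathbf u=(u(0),\dots,u^{(r-1)}(0))$.

For a stable linear loop, (S2) and (S3) say that the loop gain has relative degree at least two. Condition (S4) plays the role of the finite-entropy initial state in [7, 8].

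For measurement noise, the plant has output $y$ and is in the normal form
$$\dot\eta=q(\eta,y),\qquad y^{(\nu)}=a_0(x)+a_1(x)u,\qquad x=(\eta,y,\dots,y^{(\nu-1)}).\tag{2}$$
Here $q,a_0,a_1\in C^2$, $q(0,0)=0$, and $a_1$ never vanishes. The input is unconstrained, so every adapted $C^\nu$ output can be realized.

**Definition 1′ (Admissible Loop, Measurement Noise).** A loop for (2) is admissible if $y$ has finite variance, $\hat T_{yd}(s)=1+o(s)$ as $s\downarrow0$, and $\omega^{-2}\log^+T_{yd}$ is integrable.

For a stable linear loop this says that the loop gain has at least two integrators.

The remaining definitions concern the plant (1) without noise. A *control* is a piecewise continuous function with values in a compact subset of $U$. It *carries $x$ into $K$* if the trajectory from $x$ stays in $Q$ and ends in $K$.

**Definition 2 (Minimal Data Rate).** The number $h(Q)$ is the infimum of $T^{-1}\log N$ over all $T>0$, all compact $K\subset Q$ with nonempty interior, and all families of $N$ controls on $[0,T]$ such that every point of $K$ is carried into $K$ by one of them.

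A coder sending one of $N$ symbols every $T$ seconds then keeps the state in $Q$ forever. This is the construction of [15, 16], adapted to an open set.

**Definition 3 (Escape Rate).** For compact $K\subset Q$, let $V_K(T)$ be the supremum, over controls on $[0,T]$, of the volume of the set of points of $K$ carried into $K$. Put
$$\gamma(Q)=\inf_K\ \liminf_{T\to\infty}\ -\frac1T\log V_K(T).$$

**Definition 4 (Controllability).** Condition (C) holds if every point of $Q$ can be carried to every other point of $Q$, and the linearization is controllable along at least one controlled trajectory in $Q$.

**Definition 5 (Link).** Let $K_0,K_1\subset Q$ be closed balls. A link from $K_0$ to $K_1$ is a family of controls $u_\theta=e_0+\sum_{i=1}^n\theta_ie_i$, $|\theta|\le2$, with $e_i\in C_c^\infty(0,\tau)$, such that for every $x\in K_0$:

- $u_\theta$ carries $x$ to a point $S_\theta(x)$;
- the map $\theta\mapsto S_\theta(x)$ is injective and has an invertible derivative;
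- the image of $\{|\theta|\le1\}$ contains $K_1$.

We use four known results.

**Property 1 (Szegő–Krein; see [17]).** Let $u$ be stationary and mean-square continuous. Let $\Pi$ be the projection onto the orthogonal complement of the constants and of $\{u(t):t\le0\}$. For $s>0$,
$$\Big\|\Pi\int_0^\infty e^{-st}u(t)\,dt\Big\|^2=\frac1{2s}\exp\Big\{\frac1\pi\int\frac{s\log\phi_u(\omega)}{s^2+\omega^2}\,d\omega\Big\}.$$

**Property 2 (Föllmer; see [18]).** Let $\mathcal W$ be Wiener measure on $[0,T]$. If $W=B+\int\beta\,dt$ with $\beta$ adapted, then the conditional law of $W$ given $\mathcal F_0$ has mean relative entropy at most $\frac12\mathbb E\int\beta^2dt$ with respect to $\mathcal W$. Conversely, if $\mathrm{KL}(P\|\mathcal W)<\infty$, there is a causal functional $\beta$ of the path $W$ such that $W-\int\beta\,dt$ is a Brownian motion under $P$ and $\frac12\mathbb E_P\int\beta^2dt=\mathrm{KL}(P\|\mathcal W)$.

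**Property 3 (Oseledets; see [19]).** Let $(A_k)$ be a stationary sequence of matrices with $\|A_k^{\pm1}\|\le C$. Almost surely there is a symmetric positive definite $\Lambda$ such that $C_k=A_{k-1}\cdots A_0\Lambda^{-k}$ satisfies $\log\|C_k^{\pm1}\|=o(k)$.

**Property 4 (See [4]).** Let $G$ be real and rational, with no poles or zeros in the closed right half-plane. If $G(s)=1-\kappa/s+O(s^{-2})$ at infinity, then $\frac1{2\pi}\int\log|G(j\omega)|\,d\omega=-\kappa/2$. If $G(0)=1$, then $\frac1{2\pi}\int\log|G(j\omega)|\,\omega^{-2}d\omega=G'(0)/2$.

**Lemma 1.** *One has $0\le\gamma(Q)\le h(Q)$. Under (C), $\gamma(Q)=h(Q)<\infty$.*

**Lemma 2.** *Assume (C), and let $\gamma'>\gamma(Q)$. There are a link from $K_0$ to $K_1$ of duration $\tau$, numbers $T,c>0$, and a compact set $U_0\subset U$ with the following property. For every $\varepsilon>0$ and all large $m$, with $L=m(T+\tau)$, there is a $U_0$-valued control $u^\circ\in C_c^\infty(\tau,L)$ such that*
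$$\mathrm{vol}\{x\in K_1:\ u^\circ+\xi\text{ carries }x\text{ into }K_0\}\ge c\,e^{-\gamma'L}$$
*for every continuous $\xi$ on $[\tau,L]$ with $|\xi|\le e^{-3\varepsilon m}$.*

*Proof.* See the Appendix for both lemmas. ∎

**Remark 1.** Bounding invariance entropy below by an escape rate is due to Kawan; see [20]. The converse in Lemma 1 is a Shannon-type random covering. In Lemma 2 the point is that $\varepsilon$ is arbitrary. Gronwall's inequality would only tolerate perturbations of size $e^{-Cm}$ for one fixed $C$.

## 3 Representations of Bode-Like Integrals

By (S2), the input of an admissible loop satisfies
$$du^{(r-1)}=g\,dt+dB,$$
where $g$ is adapted, stationary and of finite variance. The sensitivity integral turns out to be half the mean-square error of estimating $g$ linearly from the past input.

**Theorem 1.** *For every admissible loop for (1), with $\Pi$ as in Property 1,*
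$$\mathcal B=\frac12\|\Pi g(0)\|^2\ \ge\ \limsup_{T\to\infty}\frac1T\,I\big(x(0);u_0^T\,\big|\,\mathbf u\big).\tag{3}$$

*Proof.* For $s>0$ put
$$M_s=s\int_0^\infty e^{-st}dB,\qquad g_s=s\int_0^\infty e^{-st}g\,dt,\qquad Z_s=M_s+g_s.$$
Integration by parts shows that $Z_s-s^{r+1}\int_0^\infty e^{-st}u\,dt$ is a linear function of $\mathbf u$. Let
$$c_s=s^r\Phi(s)=1+O(1/s),\qquad \ell(s)=\frac1\pi\int\frac{s\log T_{uw}(\omega)}{s^2+\omega^2}\,d\omega.$$
Property 1 and the definition of $H_u$ give
$$\|\Pi Z_s\|^2=\frac s2c_s^2e^{2\ell(s)},\qquad \mathbb E[M_sZ_s]=\frac s2c_s\hat T_{uw}(s),\qquad \mathbb EM_s^2=\frac s2.$$
Since $\Pi M_s=M_s$,
$$\|\Pi g_s\|^2=\frac s2\Big[c_s^2\big(e^{2\ell(s)}-1\big)+(c_s-1)^2+2c_s\big(1-\hat T_{uw}(s)\big)\Big].$$
As $s\to\infty$, the last two terms contribute $o(1)$ by (S2), and $g_s\to g(0)$ in mean square. Hence $s\ell(s)\to\|\Pi g(0)\|^2$. By (S3) and monotone convergence, also $s\ell(s)\to2\mathcal B$. This proves the equality.

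Given $\epsilon>0$, choose a finite sum $\hat g(t)=c_0+\sum_ic_iu(t-t_i)$, with $0\le t_i\le t_*$, such that $\frac12\mathbb E(g-\hat g)^2\le\mathcal B+\epsilon$. Redefine $\hat g=0$ on $[0,t_*)$ and set
$$Y(t)=u^{(r-1)}(t)-u^{(r-1)}(0)-\int_0^t\hat g\,dt'=B(t)-B(0)+\int_0^t(g-\hat g)\,dt'.$$
The pair $(\mathbf u,Y_0^T)$ determines $u_0^T$ through a linear delay equation. By Property 2,
$$I(x(0);u_0^T\mid\mathbf u)\le I(x(0);Y_0^T\mid\mathbf u)\le(\mathcal B+\epsilon)T+C.$$
This gives the inequality. ∎

**Remark 2.** The equality in (3) is a feedback version of the Yovits–Jackson formula [21]. In [13] the total information rate is expressed through the error of the conditional mean. The error of the linear estimate can be larger, and the construction in Section 4 has to close this gap.

**Theorem 1′.** *For every admissible loop for (2),*
$$\mathcal M\ge\sum_z\operatorname{Re}\frac1z\ge0,$$
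*where $z$ runs over the zeros of $\hat T_{yd}$ in the open right half-plane, with multiplicity.*

*Proof.* We have $T_{yd}\ge|H_y/\Phi|$, with $H_y\in H^2$ and $\Phi$ outer. For any finite set of zeros and small $s>0$, the Poisson–Jensen inequality gives
$$\frac1\pi\int\frac{\log T_{yd}(\omega)}{s^2+\omega^2}\,d\omega\ge\frac1s\log|\hat T_{yd}(s)|+\frac1s\sum_z\log\Big|\frac{s+\bar z}{s-z}\Big|.$$
Let $s\downarrow0$. The left side tends to $2\mathcal M$ by monotone convergence, applied to the positive and negative parts. The right side tends to $2\sum\operatorname{Re}(1/z)$. ∎

## 4 Exact Values of Performance Limitations

**Theorem 2.** *Every admissible loop for (1) satisfies $\mathcal B\ge\gamma(Q)$. If (C) holds, then admissible loops exist and*
$$\inf\mathcal B=h(Q).$$

*Proof.* **Step 1: the lower bound.** Fix $\epsilon\in(0,1)$. By stationarity, (S1) and (S4), there are a compact $K\subset Q$ and a constant $M$ such that, for every $T$, the following event has probability at least $1-\epsilon$: the point $x(0)$ lies in $K$, its conditional density given $\mathbf u$ is at most $M$, and $u_0^T$ is a control that carries it into $K$.

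If $x(0)$ and $u_0^T$ are made conditionally independent given $\mathbf u$, this event has probability at most $MV_K(T)$. The data-processing inequality yields
$$I(x(0);u_0^T\mid\mathbf u)\ge(1-\epsilon)\log\frac1{MV_K(T)}-\log2.$$
Theorem 1 now gives $\mathcal B\ge\gamma(Q)$.

By Lemma 1, it remains to approach $\gamma(Q)$ under (C). We drive the plant by a periodic control plus weak Gaussian noise, and bound from below the probability that the state returns to a given set after one period. Feedback then forces this event, at a cost equal to a relative entropy.

**Step 2: the reference input.** Fix $\gamma'>\gamma(Q)$ and $\varepsilon>0$, and apply Lemma 2 with $m$ large. In Steps 2 and 3, constants do not depend on $m$. Put
$$\delta=e^{-3\varepsilon m},\qquad a=e^{7\varepsilon m},\qquad \sigma=a^{-r}.$$
For a continuous path $W$ on $[0,L]$, consider the filter and its scaled state
$$(\partial_t+a)^r\xi=\dot W,\qquad \zeta=\big(a^{r-i-1/2}\xi^{(i)}\big)_{0\le i<r}.\tag{4}$$
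In Steps 2 and 3, $W$ is a Brownian motion. In the time variable $at$, the vector $\zeta$ is then the state of a fixed stable, controllable linear system driven by unit white noise. Let $\xi^0,\zeta^0$ be the solution with $\zeta(0)=0$.

We use $n+r$ shifts $W\mapsto W+k$, each with $\|\dot k\|_{L^2}\le C$.

- For $1\le i\le n$, the shift $\dot k_i=(1+\partial_t/a)^re_i$ adds exactly $\sigma e_i$ to $\xi$.
- For $1\le i\le r$, the input $\dot k_i'$ is supported in $[0,1/a]$ and steers $\zeta$ from the $i$th unit vector to $0$, with $|\zeta|\le C$ on the way. It exists by scaling.

Let $\mathcal G$ be the event on which $|\int\dot k\,dW|\le C_1$ for all these shifts and
$$\sup_{[0,L]}|\xi^0|\le\frac\delta2,\qquad|\zeta^0(L)|<C_1,\qquad\sup_{t\le\tau}\Big|\int_0^t\xi^0\Big|+\int_0^\tau|\xi^0|^2\le C_1\sigma.\tag{5}$$
For a large constant $C_1$ and large $m$, we have $\mathbb P(\mathcal G)\ge1/2$, by Markov's inequality and three estimates. First, $\mathbb E\sup|\xi^0|\le Ca^{-1/2}\sqrt{\log(aL)}=o(\delta)$. Second, $\int_0^t\xi^0$ is $\sigma$ times the convolution of $W$ with a probability density. Third, $\mathbb E|\xi^0(t)|^2\le Ca^{1-2r}\le C\sigma$.

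Cover $K_0$ and $K_1$ by at most $C\sigma^{-n}$ open balls of radius $\sigma$, centered in $K_0$ and $K_1$ respectively. By Lemma 2 and the pigeonhole principle, two of these balls, $O_0$ and $O_1$, satisfy
$$\mathbb E\big[1_{\mathcal G}\,\mathrm{vol}\,E(W)\big]\ge c\,\sigma^{2n}e^{-\gamma'L},\tag{6}$$
where $E(W)$ is the set of points of $O_1$ that $u^\circ+\xi^0$ carries into $O_0$ during $[\tau,L]$.

Let $o_0,o_1$ be their centers, and choose $|\theta^*|\le1$ with $S_{\theta^*}(o_0)=o_1$. Let $u^*$ be $u_{\theta^*}$ followed by $u^\circ$, extended with period $L$. It is smooth. The plant input will be $u=u^*+\xi$, which lies in $U$ whenever $|\xi|<\delta$.

**Step 3: the return probability.** Let $\mathcal Z=\overline{O_0}\times\{|\zeta|\le C_1\}$. For $\mathbf z=(x(0),\zeta(0))\in\mathcal Z$, let $G_{\mathbf z}$ be the set of paths $W$ for which $|\xi|<\delta$ and $x\in Q$ on $[0,L]$, and $(x(L),\zeta(L))$ is interior to $\mathcal Z$. These conditions are open in $(\mathbf z,W)$, with the uniform norm on paths. We claim that
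$$\mathcal W(G_{\mathbf z})\ge P_*:=c\,\sigma^ne^{-\gamma'L}\qquad\text{for all }\mathbf z\in\mathcal Z.\tag{7}$$

Take $W\in\mathcal G$ and shift it by $k=\sum_i\zeta_i(0)k_i'+\sum_i\lambda_ik_i$, where $\lambda\in\mathbb R^n$. The filter output becomes
$$\xi=\xi^0+\xi'+\sigma\sum_i\lambda_ie_i,$$
where $\xi'$ is supported in $[0,1/a]$ and $|\xi'|\le Ca^{1/2-r}$. In particular $\xi=\xi^0$ on $[\tau,L]$. Let $\Xi(\lambda)$ be the resulting state $x(\tau)$.

Linearize the plant along the trajectory from $o_0$ to $o_1$. Since $f\in C^2$,
$$\Xi(0)=o_1+O(\sigma)+\int_0^\tau\Gamma(t)(\xi^0+\xi')\,dt+O\Big(\int_0^\tau|\xi^0+\xi'|^2dt\Big),$$
with a kernel $\Gamma$ that is uniformly bounded in $C^1$. Integration by parts and (5) give $|\Xi(0)-o_1|\le C\sigma$.

On bounded sets of $\lambda$, the matrix $\sigma^{-1}D\Xi$ differs by $o(1)$ from $\partial_\theta S_{\theta^*}(o_0)$, which is bounded and has a bounded inverse. By the inverse function theorem there is a constant $R$ such that $\Xi(\{|\lambda|\le R\})\supset O_1$. On this ball $|\det D\Xi|\le C\sigma^n$ and $|\xi|<\delta$. If $\Xi(\lambda)\in E(W)$, then $W+k\in G_{\mathbf z}$. Hence
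$$\mathrm{vol}\{|\lambda|\le R:\ W+k\in G_{\mathbf z}\}\ge c\,\sigma^{-n}\,\mathrm{vol}\,E(W).$$

For each $\lambda$, the Cameron–Martin formula gives
$$\mathcal W(G_{\mathbf z})=\mathbb E\Big[1_{G_{\mathbf z}}(W+k)\exp\Big(-\int\dot k\,dW-\frac12\int\dot k^2dt\Big)\Big].$$
On $\mathcal G$ the exponential is at least $c$ for $|\lambda|\le R$. Averaging over these $\lambda$ and using (6) proves (7).

**Step 4: the controller.** Now fix $m$. Let $\Phi_a(s)=(s+a)^{-r}$, and define $\kappa$ by $\Phi_a/\Phi=1-\kappa/s+O(s^{-2})$. Expand $\dot W$ in the Haar basis of $L^2[0,L]$, which consists of the constant function and $2^l$ functions at each level $l\ge0$. Under $\mathcal W$ the coefficients $W_i$ are independent standard Gaussians. For a law $P$ put $\mathrm{tr}\,P=\sum_i(\mathbb E_PW_i^2-1)$.

We claim that each point of $\mathcal Z$ has a neighborhood and a law $P$, carried by $G_{\mathbf z}$ for all $\mathbf z$ in that neighborhood, such that
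$$\mathrm{KL}(P\|\mathcal W)\le\log(2/P_*)+1,\qquad \mathrm{tr}\,P-2\,\mathrm{KL}(P\|\mathcal W)=\kappa L.\tag{8}$$
The second condition will give (S2).

By (7) and openness, there are a compact set of paths of measure at least $3P_*/4$ and a number $\epsilon'>0$ such that the $2\epsilon'$-neighborhood of this set lies in $G_{\mathbf z}$ for all nearby $\mathbf z$. Let $A$ be the event that the partial sum of $W$ below level $l_0$ is within $\epsilon'$ of the compact set. For large $l_0$ we have $\mathcal W(A)\ge P_*/2$.

Under $P$, let the coefficients below level $l_0$ be Gaussian conditioned on $A$. Let all other coefficients be independent of these and of each other. A coefficient of level $l\ge l_0$ is a standard Gaussian conditioned on $[-l,l]$ and rescaled to variance $1$. At one level $l_1\ge l_0$ we use a variance $\varsigma\in[1/2,2]$ instead.

These levels change the path by at most $C\sum_{l\ge l_0}l2^{-l/2}$, which is less than $\epsilon'$ for large $l_0$. So $P$ is carried by $G_{\mathbf z}$. A coefficient of level $l$ and variance $\varsigma$ has relative entropy $\epsilon_l+\frac12(\varsigma-1-\log\varsigma)$, where $\epsilon_l=O(e^{-l^2/3})$ does not depend on $\varsigma$. Therefore
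$$\mathrm{KL}(P\|\mathcal W)=-\log\mathcal W(A)+\sum_{l\ge l_0}2^l\epsilon_l+2^{l_1-1}(\varsigma-1-\log\varsigma),$$
$$\mathrm{tr}\,P-2\,\mathrm{KL}(P\|\mathcal W)=b+2^{l_1}\log\varsigma,$$
where $b$ does not depend on $l_1$ or $\varsigma$. Choose $\log\varsigma=2^{-l_1}(\kappa L-b)$. Taking first $l_0$ and then $l_1$ large gives (8).

Cover $\mathcal Z$ by finitely many such neighborhoods, and take a subordinate continuous partition of unity. At the start of each period the controller reads $\mathbf z$, draws one of the laws with the probabilities given by the partition, and applies the corresponding drift $\beta$ of Property 2. Thus $dW=dB+\beta\,dt$, and the control signal is
$$v=(\Phi/\Phi_a-1)(u-u^*)-u^*-\Phi\beta,\tag{9}$$
where transfer functions act as causal filters.

The states at the starts of the periods form a Feller chain on the compact set $\mathcal Z$, so this chain has an invariant law. Take the two-sided stationary chain and shift time by an independent phase, uniform on $[0,L]$. The result is a loop satisfying (S1).

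**Step 5: admissibility and cost.** Let $\overline{\mathrm{KL}}$ and $\overline{\mathrm{tr}}$ be the means of the two quantities in (8) over the law drawn. Then $\mathbb E\beta^2=2\overline{\mathrm{KL}}/L$. Let $\mu$ be the uncentered spectral measure of $\dot W$. We first show that
$$\mu-d\omega\ \text{ is a finite signed measure of total mass }\ 2\pi\,\overline{\mathrm{tr}}/L.\tag{10}$$

Call a Haar function *fine* if its level exceeds all the levels $l_1$ in use, and *coarse* otherwise. Given the past and the law drawn, the fine coefficients of a period are independent, centered and of unit variance. Hence the fine coefficients of all periods are orthonormal. Let $\psi_1,\dots,\psi_M$ be the coarse functions of one period, with coefficients $W_i$ and Fourier transforms $\hat\psi_i$.

- The coarse part of $\dot W$ has spectral mass $2\pi L^{-1}\sum_i\mathbb EW_i^2$.
- The fine part has the same covariance as for white noise, so its PSD is $1-L^{-1}\sum_i|\hat\psi_i|^2$.
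- Put $\psi_i'=\sum_\psi\mathbb E[W_iW_\psi]\psi$, summed over the fine functions $\psi$ of all periods. By Bessel's inequality $\psi_i'\in L^2(\mathbb R)$, and it is orthogonal to $\psi_i$. The cross-spectral density of the two parts is $L^{-1}\sum_i\hat\psi_i\overline{\hat\psi_i'}$, which is integrable with integral zero.

Adding these contributions proves (10).

On the other hand, $\dot W=\dot B+\beta$ gives $\mu=(1+2\operatorname{Re}H_\beta)\,d\omega+\mu_\beta$, where $\mu_\beta$ has mass $2\pi\mathbb E\beta^2$. So $\operatorname{Re}H_\beta$ is integrable. By Poisson's formula and (8),
$$\lim_{s\to+\infty}sH_\beta(s)=\frac1\pi\int\operatorname{Re}H_\beta(j\omega)\,d\omega=\frac{\overline{\mathrm{tr}}-2\overline{\mathrm{KL}}}L=\kappa.$$
Thus $\hat T_{uw}=(\Phi_a/\Phi)(1+H_\beta)=1+o(1/s)$. The terms $dB$ cancel in $dw^{(r-1)}-du^{(r-1)}$, and the remaining drift has finite variance. This proves (S2).

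The periodic signal $u^*$ has a pure point spectrum. Hence $T_{uw}^2=|\Phi_a/\Phi|^2\varrho$, where $\varrho$ is the density of the absolutely continuous part of $\mu$. The inequality $\log\varrho\le\varrho-1$, Property 4 and (10) give (S3) and
$$\mathcal B\le-\frac\kappa2+\frac{\overline{\mathrm{tr}}}{2L}=\frac{\overline{\mathrm{KL}}}L\le\gamma'+\frac{7rn\varepsilon}{T+\tau}+\frac CL,\tag{11}$$
with $C$ independent of $m$.

For (S4), condition on the phase and on $\mathbf z$ at the start $t_0$ of the last complete period before time $0$. The law of the increments of $W$ on $[t_0,0]$ is absolutely continuous with respect to Wiener measure. It is carried by the open set of paths with $|\xi|<\delta$ and $x\in Q$, on which $(x(0),\mathbf u)$ is a $C^1$ function of the path. The $n$ shifts $k_i$ of that period leave $\mathbf u$ unchanged and move $x(0)$ in $n$ independent directions. Since (4) is controllable, $r$ further shifts move $\mathbf u$ in $r$ independent directions. Condition on the Gaussian coordinates orthogonal to these $n+r$ shifts. The remaining map is a local diffeomorphism of $\mathbb R^{n+r}$, so $(x(0),\mathbf u)$ has a density.

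The loop is therefore admissible. In (11), let $m\to\infty$, then $\varepsilon\to0$, then $\gamma'\to\gamma(Q)$. ∎

For measurement noise, suppose that $\eta=(\eta_1,\eta_2)$ and that the zero dynamics in (2) has the form
$$\dot\eta_1=A_1\eta_1+b_1y,\qquad\dot\eta_2=q_2(\eta_1,\eta_2,y).\tag{12}$$
Either component may be absent. Put $A_2=\partial_{\eta_2}q_2(0)$ and $b_2=\partial_y^2q_2(0)$. Note that $b_2$ is a *second* derivative.

**Theorem 2′.** *Let $(A_1,b_1)$ be controllable, with eigenvalues $z_1,\dots,z_{n_1}$ in the open right half-plane. Let $A_2$ be invertible and $(A_2,b_2)$ stabilizable. Then, over admissible loops for (2),*
$$\inf\mathcal M=\sum_{i=1}^{n_1}\frac1{z_i}.$$
*The infimum is approached by loops that keep $(\eta,y)$ in any prescribed neighborhood of the origin.*

*Proof.* **Step 1: the lower bound.** Let $\chi(s)=\det(sI-A_1)$. Stationarity forces
$$\eta_1(t)=-\int_0^\infty e^{-A_1t'}b_1y(t+t')\,dt',$$
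so $\eta_1$ has finite variance. It is also adapted. Hence $(sI-A_1)H_{\eta_1}=b_1H_y$, first on the imaginary axis and then in the right half-plane. By controllability, some row vector $c_1$ satisfies $c_1(sI-A_1)^{-1}b_1=1/\chi$. Thus $H_y=\chi\,c_1H_{\eta_1}$ vanishes at the $z_i$ with multiplicity, and Theorem 1′ applies.

**Step 2: a small output that nearly attains the bound.** Let $\mathrm{sat}$ denote saturation at $\pm\delta$, and let $X$ be the stationary solution of
$$dX=-y_1\,dt+dB,\qquad y_1=\mathrm{sat}(\epsilon X).$$
Put $\tilde y=\epsilon X-y_1$. The density of $X$ is proportional to $\exp(-2\int_0^X\mathrm{sat}(\epsilon x)\,dx)$. Therefore $\epsilon^{-2}\mathbb E\tilde y^2=O(e^{-\delta^2/\epsilon})$ as $\epsilon\to0$ with $\delta$ fixed.

This density is log-concave, so the reversible diffusion $X$ has a spectral gap [22]. Hence $\int_t^\infty k_{\tilde y}^2\le\|\mathbb E[\tilde y(t)\mid\mathcal F_0]\|^2$ decays exponentially, and $H_{\tilde y}$ is analytic near $0$. The covariances of $\tilde y$ and $y_1$ are mixtures of exponentials with decay rates bounded below, so their PSDs are bounded, continuous and positive.

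From $(\partial_t+\epsilon)y_1=\epsilon\dot B-\partial_t\tilde y$ we obtain
$$H_{y_1}=\frac{\epsilon-sH_{\tilde y}}{s+\epsilon},\qquad\phi_{y_1}=\frac{\epsilon^2}{\omega^2+\epsilon^2}\Big[1-\frac2\epsilon\operatorname{Re}(j\omega H_{\tilde y})+\frac{\omega^2}{\epsilon^2}\phi_{\tilde y}\Big].$$
Dirichlet's integral gives $\frac1\pi\int\omega^{-2}\operatorname{Re}(j\omega H_{\tilde y})\,d\omega=H_{\tilde y}(0)$. Using $\log(1+t)\le t$ and Property 4,
$$\frac1{4\pi}\int\log\phi_{y_1}\,\frac{d\omega}{\omega^2}\le-\frac{1+H_{\tilde y}(0)}{2\epsilon}+\frac{\mathbb E\tilde y^2}{2\epsilon^2}=\frac12H_{y_1}'(0)+\frac{\mathbb E\tilde y^2}{2\epsilon^2}.\tag{13}$$

Set $y_0=G(\partial_t)y_1$, where
$$G(s)=\frac{\Phi(0)}{(1+s)^\nu}\cdot\frac{\chi(s)}{\chi(-s)}\cdot\frac{1+\lambda_1s}{1+\lambda_2s}.$$
Choose $\lambda_1,\lambda_2>0$, with ratio in $[1/2,2]$, so that $GH_{y_1}/\Phi=1+O(s^2)$. This is possible because the condition prescribes only $\lambda_1-\lambda_2$.

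The last factor of $G$ has peak-to-peak gain at most $3$, and $(sI-A_1)^{-1}b_1G$ is stable. So $y_0\in C^\nu$, the stationary response of $\eta_1$ to $y_0$ is adapted, and both are bounded by $C\delta$ uniformly in $\epsilon$.

The all-pass factor of $G$ has derivative $-2\sum1/z_i$ at $0$. Property 4 and (13) show that the weighted integral $\mathcal M_0$ of $y_0$ satisfies
$$\mathcal M_0\le\sum_i\frac1{z_i}+\frac{\mathbb E\tilde y^2}{2\epsilon^2}.\tag{14}$$

**Step 3: stabilizing $\eta_2$.** If $\eta_2$ is absent, take $y=y_0$ and let $\epsilon\to0$. Otherwise let $t_k=k\Delta$, fix a nonzero $\vartheta\in C_c^\infty(0,\Delta)$, and put $y=y_0+\ddot\psi$, where
$$\psi=\chi(\partial_t)\psi_0,\qquad\psi_0(t)=\Omega^{-n_1-2}\sum_k\sqrt{\alpha_k}\;\vartheta(t-t_k)\cos\Omega(t-t_k).$$
The number $\alpha_k\in[0,2\alpha]$ is chosen at time $t_k$.

We have $\psi=O(\Omega^{-2})$ and $\dot\psi=O(\Omega^{-1})$. The response of $\eta_1$ to $\ddot\psi$ is $\mathrm{adj}(\partial_tI-A_1)b_1\ddot\psi_0$, which is adapted and $O(\Omega^{-1})$. Up to $O(\Omega^{-1})$, the signal $\ddot\psi$ is a sinusoid with envelope $\sqrt{\alpha_k}\,\vartheta$.

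Take $\delta=\alpha^2$ and $\Omega\ge\alpha^{-2}$, and suppose $\eta_2(t_k)=O(\alpha)$. Expand $q_2$ to second order. The term linear in $\ddot\psi$ integrates to $O(\Omega^{-1})$, so $\eta_2=O(\alpha)$ on $[t_k,t_{k+1}]$. Averaging the term $\frac12b_2y^2$ gives
$$\eta_2(t_{k+1})=e^{A_2\Delta}\eta_2(t_k)+\alpha_k\hat b+o(\alpha),\qquad\hat b=\frac14\int_0^\Delta e^{A_2(\Delta-t)}b_2\,\vartheta(t)^2dt.\tag{15}$$
The error is uniform in $\epsilon$, in $\Omega$ and in the noise path.

Fix $\Delta$ small. Then $I-e^{A_2\Delta}$ is invertible, and $(e^{A_2\Delta},\hat b)$ is stabilizable by the eigenvector test. Choose a gain $\mathsf K$ and a norm in which $e^{A_2\Delta}+\hat b\mathsf K$ is a contraction. With $\bar\eta=(I-e^{A_2\Delta})^{-1}\hat b$, use
$$\alpha_k=\alpha+\mathsf K\big(\eta_2(t_k)-\alpha\bar\eta\big).$$
For a small constant $c$, this lies in $[0,2\alpha]$ on the ball of radius $c\alpha$ about $\alpha\bar\eta$. By (15), that ball is invariant when $\alpha$ is small.

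The sampled process formed by $X$, the filter states and $\eta_2$ is a Feller chain. It is tight, because $X$ is stationary and the other components are bounded. An invariant law and a uniform random phase give a loop, with $\eta=O(\alpha)$ and $y=O(\sqrt\alpha)$.

**Step 4: the cost of the added signal.** Since $H_\psi\in H^2$, we have $s^2H_\psi(s)=O(s^{3/2})$ as $s\downarrow0$. So $\hat T_{yd}=1+o(s)$. The triangle inequality for PSDs gives
$$\log\sqrt{\phi_y}\le\log\sqrt{\phi_{y_0}}+\omega^2\sqrt{\phi_\psi/\phi_{y_0}}.$$
On any band $|\omega|\le\omega_1$, the weighted integral therefore exceeds that of $y_0$ by at most $O(\Omega^{-2})$.

Outside the band, use $\log^+T_{yd}\le\frac12\phi_y+\big|\log|\Phi|\big|$. Since $y$ is bounded, this part contributes at most $C\omega_1^{-1}\log\omega_1$ for large $\omega_1$, uniformly in $\Omega$. Hence the loop is admissible and $\limsup_{\Omega\to\infty}\mathcal M\le\mathcal M_0$. Letting $\epsilon\to0$ in (14) finishes the proof. ∎

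The two theorems show how differently the classical laws respond to a nonlinearity.

**Corollary 3.**

*(i) Let $Q$ be convex, and let $A$ be a matrix with unstable eigenvalues $p_i$. There are $C,\delta_0>0$, depending only on $A$, such that if $\|\partial_xf-A\|\le\delta\le\delta_0$ on $Q\times U$, then every admissible loop for (1) satisfies $\mathcal B\ge\sum_ip_i-C\delta$.*

*(ii) If $\partial_\eta q(0)$ is invertible and $(\partial_\eta q(0),\partial_y^2q(0))$ is stabilizable, then $\inf\mathcal M=0$ for (2). These conditions hold for an open dense set of second-order Taylor coefficients of $q$.*

*Proof.* Part (ii) is Theorem 2′ with $\eta_1$ absent.

For (i), split the state as $x=(x_+,x_-)$, where $x_+$ is the unstable part of $A$. Choose coordinates so that the symmetric parts of the two blocks are at least $2\alpha I$ and at most $\alpha I$, for some $\alpha>0$. Differences of trajectories in $Q$ under one control, and tangent vectors, satisfy a linear equation with matrix $A+O(\delta)$. For small $\delta$ it preserves the cone $|x_-|\le|x_+|$.

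On each slice where $x_-(0)$ is constant, the map $x_+(0)\mapsto x_+(T)$ is therefore injective on the points that stay in $Q$. By Liouville's formula its Jacobian is at least $\exp(T\sum p_i-C\delta T)$. Integrating over the slices gives $\gamma(Q)\ge\sum p_i-C\delta$, and Theorem 2 applies. ∎

**Remark 3.** Consider the plant
$$\dot\eta=z\eta+y+\epsilon(1-\cos y),\qquad\dot y=\eta+u,\qquad z>0.$$
Its linearization is $(s-z)/(s^2-zs-1)$ for every $\epsilon$. The pole bound on $\mathcal B$ persists up to $O(|\epsilon|)$. The infimum of $\mathcal M$ is $1/z$ at $\epsilon=0$ and is $0$ for every $\epsilon\ne0$. The nonlinearity demodulates a high-frequency carrier, as in vibrational control [23], and the weight $1/\omega^2$ makes the carrier almost free.

**Remark 4.** The lower bounds hold for any sensors. The controllers that approach them measure the state, together with $u$ in Theorem 2 and $d$ in Theorem 2′. The controller (9) is randomized, its closed loop is a weak solution, and it has relative degree two in the sense of (S2). In Theorem 2′ the input grows with $\Omega$, although for a linear plant no input, however large, goes below $\sum1/z_i$. We do not determine the infima under output feedback alone, or the infimum of $\mathcal M$ under an input bound.

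Theorem 2 links Bode-like integrals to the theory of invariance entropy. That theory gives a formula in terms of unstable Lyapunov exponents for hyperbolic control sets [24], and a lower bound by such exponents minus a metric entropy for hyperbolic sets in discrete time [20]. Positive exponents alone do not force a waterbed effect. If $Q$ contains a trapping region of a chaotic attractor of $f(\cdot,0)$, then Definition 2 with $N=1$ gives $h(Q)=0$, and under (C) the infimum of $\mathcal B$ is zero. Only the instability that drives the state out of $Q$ has to be paid for.

## 5 Conclusion

We computed the infima of two Bode-like integrals for nonlinear plants under Gaussian noise, over admissible stationary loops with unrestricted sensing. Under controllability, the optimal sensitivity integral equals the minimal data rate, so the linear identity between these quantities holds well beyond linear plants. For plants in normal form with unconstrained input, under a second-order stabilizability condition, the weighted complementary sensitivity integral retains only the zeros of an exactly linear factor. The cases of output feedback and of bounded inputs in Remark 4 remain open.

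## Appendix

**Construction used in both lemmas.** Assume (C). We first show that for any $x_0,x_1\in Q$ there is a link between balls centered at these points.

Steer from $x_0$ to the trajectory with controllable linearization, follow it, and steer to $x_1$. The endpoint map of this control has a surjective derivative, so it has an invertible derivative along some $e_1,\dots,e_n\in C_c^\infty$. After rescaling the $e_i$, the inverse function theorem gives the properties in Definition 5 for small balls. Now approximate the control in $L^1$ by $e_0\in C_c^\infty$, with values in a fixed compact subset of $U$. The endpoint map changes little in $C^1$, so the properties persist for smaller balls.

Next let $\gamma'>\gamma''>\gamma(Q)$. Choose a compact $K$ with $V_K(T)>e^{-\gamma''T}$ for arbitrarily large $T$. Cover $K\times K$ by the sets $\frac12K_0\times\frac12K_1$ of finitely many links. For such a $T$, take a control that carries a subset of $K$ of volume greater than $e^{-\gamma''T}$ into $K$. Sort the points of this subset by the link that covers the pair (end point, initial point).

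One link then has a compact set $E\subset\frac12K_1$ that is carried into $\frac12K_0$, with $\mathrm{vol}\,E\ge ce^{-\gamma''T}$ and $c$ independent of $T$. By compactness, we may replace the control by some $\bar u\in C_c^\infty(0,T)$. Let $J$ be the maximum of $|\det\partial_\theta S_\theta(x)|$ on the link, multiplied by the volume of the unit ball. For large $T$,
$$\rho:=\mathrm{vol}(E)/J\ge e^{-\gamma'(T+\tau)}.\tag{16}$$
Fix these data. The trajectories from $E$ under $\bar u$, and from $K_0$ under the $u_\theta$, lie in one compact subset of $Q$.

**Proof of Lemma 1.** Since $V_K\le\mathrm{vol}\,K$, we have $\gamma\ge0$. Concatenating the controls in Definition 2 gives $N^mV_K(mT)\ge\mathrm{vol}\,K$, so $\gamma\le h$.

Under (C), take a link between concentric balls. Each point of $K_0$ is carried to the center by some $u_\theta$. By compactness, finitely many $u_\theta$ carry all of $K_0$ into $K_0$, so $h<\infty$.

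Now use the data of (16). Draw $\theta_1,\dots,\theta_m$ independently and uniformly from the unit ball, and apply $u_{\theta_1},\bar u,\dots,u_{\theta_m},\bar u$. From any $x\in K_0$, with probability at least $\rho^m$, every link segment ends in $E$. In that case $x$ is carried into $\frac12K_0$. By Gronwall's inequality, all points within $e^{-Cm}$ of $x$ are then carried into $K_0$.

Take an $e^{-Cm}$-net of $K_0$ with at most $e^{C'm}$ points, and $N=\lceil(C'm+1)\rho^{-m}\rceil$ independent random controls. With positive probability, every net point succeeds under one of them. Letting $m\to\infty$ gives $h\le\gamma'$ by (16). ∎

**Proof of Lemma 2.** Constants below do not depend on $m$. Let $F_\theta$ be the state map of $\bar u$ followed by $u_\theta$. For $x,x'\in E$ there is a unique $|\theta|\le1$ with $F_\theta(x)=x'$.

*Many orbits are well conditioned.* Let $x_0,x_1,\dots$ be independent and uniform on $E$. Define $\theta_k$ by $F_{\theta_k}(x_k)=x_{k+1}$, and put $A_k=DF_{\theta_k}(x_k)$. Consider the linear map
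$$\mathcal L_m:\ (\Delta_0,\dots,\Delta_m)\mapsto(\Delta_{k+1}-A_k\Delta_k)_{0\le k<m}.$$
With $C_k$ from Property 3, the substitution $\Delta_k=C_k\Delta_k'$ turns its $k$th component into $C_{k+1}(\Delta'_{k+1}-\Lambda\Delta'_k)$. Solve forward along the eigenvalues of $\Lambda$ that are at most $1$, and backward along the others. This shows that $\mathcal L_m$ almost surely has a right inverse of norm $e^{o(m)}$.

Put $\Theta=e^{\varepsilon m}$. Call a sequence in $E^{m+1}$ *regular* if the pseudoinverse satisfies $\|\mathcal L_m^+\|\le\Theta$. For large $m$, the regular sequences have volume at least $\frac12(\mathrm{vol}\,E)^{m+1}$.

For fixed $x_0$, the map $(\theta_0,\dots,\theta_{m-1})\mapsto(x_1,\dots,x_m)$ has a block triangular derivative, with diagonal blocks $\partial_\theta S$. Change variables and apply Fubini's theorem. We obtain one word $(\theta_0,\dots,\theta_{m-1})$ for which the set $E'$ of initial points of regular orbits satisfies
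$$\mathrm{vol}\,E'\ge\tfrac12\rho^m\,\mathrm{vol}\,E.$$
Let $u^\circ$ be the control of this word with its last link segment removed.

*Regular orbits persist with their volume.* We use the deformation method of Moser [25]. Let $|\xi|\le\Theta^{-3}$, and extend $\xi$ by zero to the last link segment. For $\lambda\in[0,1]$, let $F_k^\lambda$ be the $k$th state map when $\lambda\xi$ is added to the control. For $\mathbf x=(x_0,\dots,x_m)$ put
$$\Psi_\lambda(\mathbf x)=\big(x_{k+1}-F_k^\lambda(x_k)\big)_{k<m},\qquad \mathcal X_\lambda=-(D\Psi_\lambda)^+\,\partial_\lambda\Psi_\lambda.$$
The matrix $D\Psi_\lambda$ is always surjective, so $\mathcal X_\lambda$ is a $C^1$ vector field. Along its flow, $\Psi_\lambda(\mathbf x(\lambda))$ is constant.

Near $E$, the first two derivatives of $F_k^\lambda$ in $x$ are bounded, and $\partial_\lambda F_k^\lambda$ and $\partial_\lambda DF_k^\lambda$ are $O(\Theta^{-3})$. Hence $\|(D\Psi_\lambda)^+\|\le2\Theta$ within Euclidean distance $c/\Theta$ of a regular orbit. For matrices of full row rank, $\|dM^+\|\le2\|M^+\|^2\|dM\|$. On this neighborhood we therefore have
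$$|\mathcal X_\lambda|\le C\sqrt m\,\Theta^{-2},\qquad|\operatorname{div}\mathcal X_\lambda|\le Cm^{3/2}\Theta^{-1}.$$
For large $m$, the flow from a regular orbit exists up to $\lambda=1$, moves the orbit by $o(1)$, and has Jacobian at least $1/2$.

The change of coordinates $\mathbf x\mapsto(x_0,\Psi_\lambda(\mathbf x))$ is injective with unit Jacobian, and in these coordinates the flow fixes the second component. So it induces an injective map $x_0\mapsto x_0(1)$ on $E'$ with Jacobian at least $1/2$. The image has volume at least $\frac14\rho^m\,\mathrm{vol}\,E\ge ce^{-\gamma'L}$.

From each image point, the trajectory under $u^\circ+\xi$ stays within $o(1)$ of an unperturbed one. It therefore starts in $K_1$, remains in $Q$, and ends in $K_0$. ∎
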